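# Risk Extrapolation Is Minimax, Even When Invariant Prediction Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on a few domains are often deployed under shifts far larger than any they have seen. **Risk Extrapolation (REx)** responds by equalizing training risks, and is usually justified as a way to recover the causal mechanism of the target. We determine what REx computes in classification with cross-entropy loss and unrestricted predictors. For any finite set of domains with continuous inputs, REx solves the minimax problem over the probability distributions in their affine hull. This gives a necessary and sufficient condition for the causal mechanism to be a REx solution. In homoskedastic nonlinear causal models with $d$ inputs, $d+1$ arbitrarily weak unreliable interventions identify it, and $d$ need not.

Under noise interventions in invertible models, REx trained on arbitrarily small shifts is exactly minimax over interventions of every strength, whereas invariant prediction always returns the causal mechanism. With two classes the methods agree. With $k\ge3$ classes, *REx is strictly better on every domain* for almost every multivariate Gaussian model. We characterize the exceptions and compute the largest possible gap. In random high-dimensional models, the risk of REx is $\Theta(\log k/k)$, against $\log k$ for invariant prediction.

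## 1 Introduction

A classifier that recognizes cows by the grass around them will fail when the scenery changes (Beery et al., 2018). **Out-of-distribution (OOD) generalization** asks for a predictor $q$ that avoids such failures throughout a **perturbation set** $\mathcal F$ of test domains. The quantity to minimize is

$$\mathcal R^{\mathrm{OOD}}_{\mathcal F}(q)=\sup_{Q\in\mathcal F}\mathcal R_Q(q).\tag{1}$$

One approach is **invariant prediction**, which seeks features whose relationship to the label is the same in every domain (Peters et al., 2016; Arjovsky et al., 2019). Krueger et al. (2021) proposed a weaker requirement, the **REx principle**: among predictors with equal training risks, choose one whose risk is smallest. They proved that REx finds the causal mechanism in linear models, given three interventions per input. For nonlinear models, their proof uses an intervention at every value of the input.

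Their work leaves three questions open.

- What does REx learn from finitely many domains? It guards against affine combinations of domains, which can have negative probabilities, and Krueger et al. ask what effect these have.
- When is the result causal?
- Is equality of risks only a proxy for invariant prediction, or can it be better, even against arbitrarily strong interventions on every input?

We answer these questions at the population level. In both settings we study, REx solves (1), and it can return the causal mechanism only when that mechanism also solves (1). Our contributions are:

1. An exact description of REx and its penalized variants on finitely many domains (Theorem 1).
2. An exact criterion for causal discovery, and nonparametric identification from a sharp, finite number of weak interventions (Theorem 2).
3. A proof that REx is minimax under noise interventions, and a classification of the Gaussian models in which invariant prediction is not (Theorems 3 and 4; see Table 1).
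4. The largest possible advantage of REx, and its size in random models (Theorems 5 and 6).

| Method | Always causal, $k=2$ | Always causal, $k\ge3$ | Always minimax |
|---|:-:|:-:|:-:|
| Invariant prediction (IRM) | ✓ | ✓ | ✗ |
| REx | ✓ | ✗ | ✓ |

*Table 1. The two principles under the noise interventions of Section 3.3.*

## 2 Background & Related work

Labels lie in $\mathcal Y=\{1,\dots,k\}$ with $k\ge 2$, and inputs lie in a standard Borel space. A **predictor** is any measurable conditional distribution $q(y|x)$. Its **risk** on a domain $Q$ is

$$\mathcal R_Q(q)=\mathbb E_Q[-\log q(Y|X)]=H(Q)+D_Q(q).\tag{2}$$

Here $H(Q)$ is the conditional entropy of $Y$ given $X$, and $D_Q(q)=\mathbb E_Q\,\mathrm{KL}\big(Q(\cdot|X)\,\|\,q(\cdot|X)\big)$.

### 2.1 Robust Optimization

Let $\mathcal E=\{P_1,\dots,P_m\}$ be the training domains, with risks $\mathcal R_e$. For predictors with finite training risks, the objectives of Krueger et al. (2021) all have the form

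$$J(q)=\sup_{\sum_e\lambda_e=1}\Big\{\sum_e\lambda_e\mathcal R_e(q)-\omega(\lambda)\Big\}.\tag{3}$$

- The **REx principle** has $\omega=0$. Then $J$ is the common risk if all risks agree, and $+\infty$ otherwise. A minimizer is said to **satisfy REx**.
- **MM-REx** has $\omega=0$ if every $\lambda_e\ge\lambda_{\min}$, and $\omega=+\infty$ otherwise, for a given $\lambda_{\min}\le0$. The case $\lambda_{\min}=0$ is **group DRO** (Sagawa et al., 2020).
- **V-REx** has $\omega(\lambda)=\frac m{4\beta}\sum_e(\lambda_e-\frac1m)^2$. Then $J$ is the mean risk plus $\beta$ times the variance of the risks.

The signed measure $P_\lambda=\sum_e\lambda_eP_e$ need not be a distribution. We call the nonnegative ones **valid extrapolations**:

$$\mathcal F(\mathcal E)=\Big\{P_\lambda:\ \sum_e\lambda_e=1,\ P_\lambda\ge0\Big\}.$$

### 2.2 Invariance and causality

**Definitions.** We consider acyclic **structural causal models (SCMs)** in which the parents of $Y$ are observed and the mechanism of $Y$ is fixed. We write $f_Y(y|x)$ for the distribution of $Y$ given its parents. The model is **homoskedastic** if the entropy of $f_Y(\cdot|x)$ is a constant $H_0$, so that $f_Y$ has risk $H_0$ in every domain.

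An **invariant predictor** is a conditional distribution $P_e(Y|\Phi(X))$ that does not depend on the training domain $e$. With cross-entropy and unrestricted classifiers, these are the feasible points of **Invariant Risk Minimization (IRM)**.

**Identification from risks.** Eastwood et al. (2022) and Wang et al. (2024) give conditions under which equal risks identify a linear causal model. Yang et al. (2026) treat nonlinear regression, assuming that every predictor satisfying their invariance condition is uncorrelated with the noise. Rosenfeld et al. (2021) construct nonlinear near-minimizers of invariance penalties that fail far from the training data. These works do not describe the REx optimum for general domains.

**Optimality of causal predictors.** The causal predictor is minimax when some test domain makes the other inputs uninformative (Rojas-Carulla et al., 2018; Koyama & Yamaguchi, 2020; Christiansen et al., 2021). Christiansen et al. also prove minimaxity among linear predictors under unbounded shifts. Kühne et al. (2026) give conditions under which prediction from the stable blanket is minimax. In the other direction, causal predictors can be beaten under bounded shifts (Rothenhäusler et al., 2021), and IRM can select a suboptimal predictor in constructed examples (Kamath et al., 2021). Our separation allows interventions of any strength on all inputs, and holds for almost all parameters.

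### 2.3 Decision theory and coding

We use several classical ideas.

- Convexity of risk sets over atomless spaces goes back to Dvoretzky et al. (1951). Chamon et al. (2023) use it in constrained learning. Grünwald & Dawid (2004) develop the duality between minimax prediction and maximum entropy.
- Unreliable interventions appear in Eaton & Murphy (2007). Cortez et al. (2022) extrapolate polynomially in a treatment probability.
- The link between minimaxity and amenable groups comes from Hunt–Stein theory (Bondar & Milnes, 1981). Stone (1976) gives a statistical paradox on a free group. Sayag & Shalom (2022) solve an extremal entropy problem on free groups that resembles Theorem 5.
- A noise intervention acts like a jammer that cannot see the message. Theorems 5 and 6 are related to symmetrization and random coding for arbitrarily varying channels (Ericson, 1985; Csiszár & Narayan, 1988).

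## 3 What Risk Extrapolation Computes

Equality of risks looks more restrictive than a bound on the worst risk. For a flexible predictor it costs nothing, because the predictor can raise its loss on chosen examples until the risks agree. The results below make this precise. Each theorem is followed by a sketch, and the appendix has the complete proofs.

### 3.1 Finitely Many Domains

**Theorem 1.** *Suppose that the $X$-marginal of each training domain has no atoms. For each of the three objectives in (3),*

$$\inf_qJ(q)=\max\Big\{H(P_\lambda)-\omega(\lambda):\ \sum_e\lambda_e=1,\ P_\lambda\ge0\Big\}.$$

*If $\lambda^*$ is a maximizer and $Q^*=P_{\lambda^*}$, then every predictor with finite training risks satisfies*

$$D_{Q^*}(q)\le J(q)-\inf J.$$

*For the REx principle, $\inf J=\inf_q\mathcal R^{\mathrm{OOD}}_{\mathcal F(\mathcal E)}(q)$.*

**Proof Sketch.** Splicing predictors shows that the set of attainable risk vectors is convex, so there is no duality gap. If a multiplier $\lambda$ gives some examples negative probability, mispredicting those examples drives the Lagrangian to $-\infty$. The optimal multiplier is therefore a valid extrapolation.

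**Remark.** This answers the question of Krueger et al. (2021, Appendix E.2) in our setting. Removing the negative probabilities from (3) leaves the optimal value unchanged. Along any minimizing sequence, the REx principle converges under $Q^*$ to the Bayes predictor of $Q^*$, a valid extrapolation in which the label is hardest to predict.

### 3.2 Exact Conditions for REx to Perform Causal Discovery

Fix a distribution $\nu_j$ for each input $X_j$, $j=1,\dots,d$, and let $\nu=\bigotimes_j\nu_j$. An **unreliable intervention of strength $t$** replaces the mechanism of each $X_j$, independently with probability $t$, by a fresh draw from $\nu_j$. The learner sees neither $t$ nor which mechanisms were replaced.

**Theorem 2.** *Consider a homoskedastic SCM.*

*(a) In the setting of Theorem 1, the optimal value of the REx principle is $H_0-\min_{Q\in\mathcal F(\mathcal E)}D_Q(f_Y)$. Hence $f_Y$ satisfies REx if and only if it is the Bayes predictor of some $Q\in\mathcal F(\mathcal E)$. In that case every predictor satisfying REx equals $f_Y$ almost surely under $Q$.*

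*(b) Given unreliable interventions of any $d+1$ distinct strengths, $f_Y$ satisfies REx. Every predictor satisfying REx equals $f_Y$ almost everywhere under $\nu$.*

*(c) For every $d$, there is a model in which $f_Y$ fails to satisfy REx for every choice of at most $d$ strengths in $[0,1)$.*

**Proof Sketch.** Part (a) follows from Theorem 1. The domain of strength $t$ is a polynomial in $t$ of degree at most $d$. Any $d+1$ strengths therefore extrapolate to $t=1$, where all inputs are randomized. When all inputs are children of $Y$, every degree can be needed.

**Remark.** Part (b) replaces the uncountable family of interventions in Theorem 2 of Krueger et al. by $d+1$ domains. These can be arbitrarily close to the observational distribution. The weights $\lambda_e$ grow as the strengths cluster, so weaker interventions require more accurate risk estimates.

### 3.3 REx vs. Invariant Prediction under Noise Interventions

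A **noise intervention** changes the distribution of the noise variables of $X$ and keeps the structural equations. One example is a change in the pose or lighting from which images are rendered. For the rest of Section 3 we assume:

1. $X=\Psi_Y(N)$, where $N\in\mathbb R^d$ collects the noise variables of $X$. Each $\Psi_y$ is a $C^1$ diffeomorphism of $\mathbb R^d$.
2. The model is homoskedastic, and $f_Y(y|x)\ge\delta>0$.
3. The training domains have $N\sim\mathcal N(a,I)$ for all $\|a\|<\tau$, where $\tau>0$ may be arbitrarily small.
4. The perturbation set $\mathcal F$ consists of all domains in which $N$ has a density.

The parents of $Y$ are unaffected by $Y$. So $p_n=f_Y(\cdot|\Psi_y(n))$ does not depend on $y$, and it is the distribution of $Y$ given $N=n$. We identify predictors that agree Lebesgue almost everywhere. As before, satisfying REx means having the smallest risk among predictors with equal training risks.

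**Theorem 3.** *Let $\mathcal R^*=H_0-\inf_{Q\in\mathcal F}D_Q(f_Y)$.*

*(a) Predictors satisfying REx exist. Each has risk exactly $\mathcal R^*$ on every domain in $\mathcal F$, and $\mathcal R^*=\min_q\mathcal R_{\mathcal F}^{\mathrm{OOD}}(q)$.*

*(b) Along increasing finite sets of training domains that exhaust the rational shifts $\|a\|<\tau$, the optimal value of the REx principle increases to $\mathcal R^*$.*

*(c) The only invariant predictor is $f_Y$.*

*(d) If $k=2$, the only predictor satisfying REx is $f_Y$.*

**Proof Sketch.** Equal training risks force the expected loss given $N$ to be constant. A minimax predictor exists by Theorem 1 and compactness. We then move probability from class 1 to class 2 until its loss is level, which preserves its worst-case risk. With two classes, averaging a noise density along the iterates of $\Psi_1^{-1}\Psi_2$ makes the effects of $Y$ almost uninformative.

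So REx improves on IRM by the same amount, $H_0-\mathcal R^*\ge0$, on every domain.

### 3.4 When REx Wins, and by How Much

In a **Gaussian model**, $X=(S,W)$. The block $S=N_S$ contains the parents of $Y$, if there are any. The effect is

$$W=\mu_Y+A_YN_W\in\mathbb R^c,\qquad A_y\in GL_c(\mathbb R).$$

Let $G_A$ be the closed subgroup of $GL_c(\mathbb R)$ generated by the matrices $A_1^{-1}A_y$. A locally compact group is **amenable** if each of its continuous actions on a compact space preserves a probability measure.

**Theorem 4.** *In a Gaussian model, $f_Y$ is minimax if and only if $G_A$ is amenable. If $k\ge3$ and $c\ge2$, then for Lebesgue almost every $(A_1,\dots,A_k)$, and for all means $\mu_y$, we have $\mathcal R^*<H_0$.*

**Proof Sketch.** To hide the label, a noise density must have almost the same image under every class's affine map. Drawing $c+1$ independent samples gives an affine frame. This turns such a density into an almost invariant density on the affine group, which forces amenability.

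The amenable cases include two classes, a scalar effect, a common matrix $A_y=A$, and simultaneously triangular matrices. Theoretical models of spurious features often fall in one of these cases, where the gap cannot be seen.

We next find the largest possible gap. For a positive probability vector $p$, set

$$v_p(\theta)=\theta+\log\Big(1+\sum_y\frac1{e^{\theta/p_y}-1}\Big)+\sum_yp_y\log\big(1-e^{-\theta/p_y}\big),\qquad V(p)=\inf_{\theta>0}v_p(\theta).$$

**Theorem 5.** *Let $k\ge3$. Every model satisfying assumptions 1–4 has*

$$\mathcal R^*\ge\operatorname*{ess\,sup}_nV(p_n).$$

*For every $f_Y$, equality holds in the Gaussian models with $c=2$, $\mu_y=0$, and $(A_y)$ in a nonempty open set. For uniform $p$,*

$$V(p)=\log k-\Big(1-\frac2k\Big)\log(k-1).$$

**Proof Sketch.** $V(p)$ is the value of a game in which the learner is shown the label, except that an adversary may disguise one class as another. The noise value $\Psi_j^{-1}\Psi_i(n)$ makes class $j$ produce the input that class $i$ produces from $n$. Iterating this step simulates the adversary in any model. When the classes stretch the noise along different axes, the adversary can do no more than this.

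Random high-dimensional models attain this bound up to a constant factor, even when the stretching is mild.

**Theorem 6.** *Fix $\kappa>1$ and $\eta>0$. Let $\Sigma$ be a $c\times c$ diagonal matrix with entries in $[1,\kappa]$ such that*

$$\operatorname{tr}(\Sigma^2)\operatorname{tr}(\Sigma^{-2})\ge(1+\eta)^2c^2.$$

*Let $Y$ be uniform on $k\ge3$ classes, and let $X=A_YN$. Here $A_y=U_y\Sigma U_y'$, and all $U_y,U'_y$ are independent Haar orthogonal matrices. There is $C=C(\kappa,\eta)$ such that, if $c\ge C\log k$, then with probability at least $1-e^{-c}$,*

$$\frac{\log k}k\le\mathcal R^*\le C\,\frac{\log k}k.$$

*The invariant predictor has risk $\log k$.*

**Proof Sketch.** Classify $x$ by minimizing $\|A_i^{-1}x\|$. For a fixed noise direction, each further misclassified class costs a factor exponentially small in $c$. A union bound over a net shows that no noise value fools more than a constant number of classes.

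## 4 Examples

### 4.1 Colored MNIST

In Colored MNIST (Arjovsky et al., 2019), color disagrees with the label with probability $t$, and the distribution is affine in $t$. The training domains $t=0.1$ and $t=0.2$ thus have every $t\in[0,1]$ as a valid extrapolation. At $t=1/2$ color is uninformative. By Theorem 2(a), REx over *all* functions of the image returns the shape-based predictor.

### 4.2 Recognizable domains

Suppose that each domain has examples that reveal their origin almost with certainty: $\operatorname{ess\,sup}\,dP_e/d(\sum_iP_i)=1$ for every $e$. Dividing the inequality $P_\lambda\ge0$ by $\sum_iP_i$ then gives $\lambda_e\ge0$. So $\mathcal F(\mathcal E)$ is the convex hull, and REx has the same optimal value as group DRO.

Photographs and sketches plausibly satisfy this condition. This may help explain why Krueger et al. found large gains on Colored MNIST and none on the image benchmarks of DomainBed (Gulrajani & Lopez-Paz, 2021).

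### 4.3 Many classes

| Classes $k$ | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Invariant prediction | 0.693 | 1.099 | 2.303 | 4.605 | 6.908 |
| REx | 0.693 | 0.868 | 0.545 | 0.102 | 0.015 |

*Table 2. Risk in nats on every domain of $\mathcal F$, for uniform labels and the extremal Gaussian models. The values follow from Theorems 3(d) and 5.*

Table 2 shows that binary tasks can give a misleading picture of the cost of causal prediction. Nastl & Hardt (2024) observed that predictors using all features can beat causal ones across domains. Our results show that this can persist under every noise intervention.

## 5 Conclusion

Equalizing risks solves a robust optimization problem exactly. With finitely many domains, the perturbation set consists of their valid extrapolations. With weak noise shifts in an invertible model, it consists of all noise interventions. In the second setting, invariant prediction can be at chance while REx has risk close to zero.

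These results concern population risks, cross-entropy and unrestricted predictors. They do not show that gradient descent finds the optimum. The advantage of REx also depends on the perturbation set: if test domains can cut the edges out of $Y$, the causal predictor is again minimax.

## References

- Arjovsky, M., Bottou, L., Gulrajani, I., Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Beery, S., Van Horn, G., Perona, P. Recognition in terra incognita. *ECCV*, 2018.
- Bekka, B., de la Harpe, P., Valette, A. *Kazhdan's Property (T)*. Cambridge, 2008.
- Berg, C., Christensen, J. P. R. On the relation between amenability of locally compact groups and the norms of convolution operators. *Math. Ann.*, 1974.
- Bondar, J. V., Milnes, P. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 1981.
- Chamon, L., Paternain, S., Calvo-Fullana, M., Ribeiro, A. Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory*, 2023.
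- Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N., Peters, J. A causal framework for distribution generalization. arXiv:2006.07433, 2021.
- Cortez, M., Eichhorn, M., Yu, C. L. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.
- Csiszár, I., Narayan, P. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inf. Theory*, 1988.
- Derriennic, Y., Guivarc'h, Y. Théorème de renouvellement pour les groupes non moyennables. *C. R. Acad. Sci. Paris*, 1973.
- Dvoretzky, A., Wald, A., Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
- Eastwood, C., et al. Probable domain generalization via quantile risk minimization. *NeurIPS*, 2022.
- Eaton, D., Murphy, K. Exact Bayesian structure learning from uncertain interventions. *AISTATS*, 2007.
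- Ericson, T. Exponential error bounds for random codes in the arbitrarily varying channel. *IEEE Trans. Inf. Theory*, 1985.
- Ferguson, T. S. *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press, 1967.
- Grünwald, P., Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.
- Gulrajani, I., Lopez-Paz, D. In search of lost domain generalization. *ICLR*, 2021.
- Kamath, P., Tangella, A., Sutherland, D. J., Srebro, N. Does invariant risk minimization capture invariance? *AISTATS*, 2021.
- Koyama, M., Yamaguchi, S. When can we formulate the out-of-distribution generalization problem as an invariance problem? arXiv:2008.01883, 2020.
- Krueger, D., et al. Out-of-distribution generalization via risk extrapolation. *ICML*, 2021. arXiv:2003.00688.
- Kühne, L., Schur, F., Peters, J. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
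- Nastl, V. Y., Hardt, M. Do causal predictors generalize better to new domains? *NeurIPS*, 2024.
- Peters, J., Bühlmann, P., Meinshausen, N. Causal inference by using invariant prediction. *JRSS B*, 2016.
- Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.
- Rojas-Carulla, M., Schölkopf, B., Turner, R., Peters, J. Invariant models for causal transfer learning. *JMLR*, 2018.
- Rosenfeld, E., Ravikumar, P., Risteski, A. The risks of invariant risk minimization. *ICLR*, 2021.
- Rothenhäusler, D., Meinshausen, N., Bühlmann, P., Peters, J. Anchor regression. *JRSS B*, 2021.
- Sagawa, S., Koh, P. W., Hashimoto, T., Liang, P. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- Sayag, E., Shalom, Y. Entropy, ultralimits and Poisson boundaries. Preprint, 2022.
- Stone, M. Strong inconsistency from uniform priors. *JASA*, 1976.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
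- Wang, Z., Hu, Y., Bühlmann, P., Guo, Z. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.
- Yang, L., Scheidegger, C., Shen, X., Bühlmann, P. Causal robustness from synthetic environments. arXiv:2610.26250, 2026.

# Appendices

## A Appendix Overview

Appendix B treats finitely many domains (Theorems 1 and 2). Appendix C treats noise interventions (Theorem 3). Appendix D classifies the Gaussian models (Theorem 4). Appendix E determines the size of the gap (Theorems 5 and 6).

## B Finitely many domains

### B.1 Proof of Theorem 1

Let $\mu$ be the average of the $X$-marginals. Let $p_e(x,y)\le m$ be the density of $P_e$ with respect to $\mu$ and counting measure, and put $p_\lambda=\sum_e\lambda_ep_e$. Let $\mathcal S\subset\mathbb R^m$ be the set of finite risk vectors $\mathcal R(q)=(\mathcal R_e(q))_e$.

**The set $\mathcal S$ is convex.** Take $q,q'$ with finite risks, and consider

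$$B\longmapsto\Big(\mathbb E_{P_e}\Big[1_B(X)\log\frac{q'(Y|X)}{q(Y|X)}\Big]\Big)_e.$$

This is a finite atomless $\mathbb R^m$-valued measure, so its range is convex by Lyapunov's theorem. For $t\in[0,1]$, some set $B$ therefore has measure $t(\mathcal R(q)-\mathcal R(q'))$. The predictor equal to $q$ on $B$ and to $q'$ elsewhere has risk vector $t\mathcal R(q)+(1-t)\mathcal R(q')$.

**Negative probabilities make the Lagrangian unbounded.** For $\lambda\in\mathbb R^m$, let $h(\lambda)=\inf_{r\in\mathcal S}\langle\lambda,r\rangle$. Suppose $p_\lambda(x,y_0)<0$ on a set $B$ with $\mu(B)>0$. On $B$, give $y_0$ probability $\epsilon$ and split the rest equally among the other labels. Elsewhere predict uniformly.

As $\epsilon\to0$, all terms of $\langle\lambda,\mathcal R(q)\rangle$ stay bounded except $\log(1/\epsilon)\int_Bp_\lambda(x,y_0)\,d\mu$. Thus $h(\lambda)=-\infty$.

If instead $P_\lambda$ is a probability distribution, then $h(\lambda)=H(P_\lambda)$. The lower bound is (2). For the upper bound, the predictor $(1-\epsilon)P_\lambda(\cdot|x)+\epsilon/k$ has finite training risks. Its risk on $P_\lambda$ is at most $H(P_\lambda)-\log(1-\epsilon)$.

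**There is no duality gap.** Write $J(q)=\mathcal J(\mathcal R(q))$. The convex conjugate of $\mathcal J$ is $\omega$, extended by $+\infty$ off the hyperplane $\sum_e\lambda_e=1$. Fenchel's theorem (Rockafellar, 1970, Theorem 31.1) gives

$$\inf_{r\in\mathcal S}\mathcal J(r)=\max_{\sum_e\lambda_e=1}\{h(\lambda)-\omega(\lambda)\},$$

provided the relative interiors of $\mathcal S$ and $\operatorname{dom}\mathcal J$ meet. For MM-REx and V-REx this is immediate, since $\mathcal J$ is finite everywhere.

For the REx principle, $\operatorname{dom}\mathcal J$ is the diagonal line. It meets $\mathcal S$ at the risk vector of the uniform predictor. Suppose it misses the relative interior of $\mathcal S$. Proper separation then gives $\lambda$ with $\sum_e\lambda_e=0$ such that $\langle\lambda,\cdot\rangle$ is nonnegative and not identically zero on $\mathcal S$. Since $h(\lambda)>-\infty$, we have $P_\lambda\ge0$. Its total mass is zero, so $P_\lambda=0$. Then $\langle\lambda,\cdot\rangle$ vanishes on $\mathcal S$, a contradiction. This proves the formula for $\inf J$.

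**The solutions.** By (2) and (3),

$$J(q)\ge\mathcal R_{Q^*}(q)-\omega(\lambda^*)=\inf J+D_{Q^*}(q).$$

Finally, a predictor with equal finite training risks has that same risk on all of $\mathcal F(\mathcal E)$. For the REx principle, it follows that

$$H(Q^*)\le\inf_q\mathcal R^{\mathrm{OOD}}_{\mathcal F(\mathcal E)}(q)\le\inf J=H(Q^*).\qquad\blacksquare$$

### B.2 Proof of Theorem 2

**(a)** Every $Q\in\mathcal F(\mathcal E)$ has $\mathcal R_Q(f_Y)=H_0$, so $H(Q)=H_0-D_Q(f_Y)$. All three claims now follow from Theorem 1.

**(b)** Let $P^I$ be the domain in which exactly the mechanisms in $I\subseteq\{1,\dots,d\}$ are replaced. The domain of strength $t$ is

$$P(t)=\sum_It^{|I|}(1-t)^{d-|I|}P^I,$$

a polynomial of degree at most $d$. Lagrange interpolation gives $P(1)=\sum_e\lambda_eP(t_e)$ with $\sum_e\lambda_e=1$. Under $P(1)$ we have $X\sim\nu$, and $Y$ has conditional distribution $f_Y(\cdot|X)$. So any $q$ with equal finite training risks has common risk

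$$\mathcal R_{P(1)}(q)=H_0+\mathbb E_\nu\,\mathrm{KL}\big(f_Y(\cdot|X)\,\|\,q(\cdot|X)\big).$$

The predictor $f_Y$ has common risk $H_0$, and the claims follow.

**(c)** Let $Y$ be uniform on $\{1,2\}$ with no parents. Given $Y$, let the $X_j\in[-1,1]$ be independent, with density $(1+x/2)/2$ if $Y=1$ and $1/2$ if $Y=2$. Let each $\nu_j$ be uniform, and put $s_e=1-t_e\neq0$.

The predictor $f_Y\equiv1/2$ is Bayes for $P_\lambda$ only if

$$\sum_e\lambda_e\prod_{j=1}^d(1+s_ex_j/2)=1\quad\text{for almost every }x.$$

This requires $\sum_e\lambda_es_e^r=0$ for $r=1,\dots,d$. With at most $d$ domains, $g(s)=\prod_e(1-s/s_e)$ has degree at most $d$ and constant term $1$. Hence $0=\sum_e\lambda_eg(s_e)=\sum_e\lambda_e=1$, a contradiction. Part (a) completes the proof. $\blacksquare$

## C Noise interventions: proof of Theorem 3

Let $\varphi$ be the standard Gaussian density, and let $P$ be the corresponding domain. Define the risk given the noise,

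$$r_q(n)=-\sum_yp_n(y)\log q(y|\Psi_y(n)).$$

A domain $Q$ with noise density $\pi$ has $\mathcal R_Q(q)=\int r_q\pi$. Therefore $\mathcal R_{\mathcal F}^{\mathrm{OOD}}(q)=\operatorname{ess\,sup}r_q$. The joint density of $Q$ is

$$Q(x,y)=f_Y(y|x)\,\pi^y(x),\tag{4}$$

where $\pi^y$ is the density of $\Psi_y(N)$. Also, $\mathcal R^*=\sup_{Q\in\mathcal F}H(Q)$ by (2).

We use the completeness of the Gaussian location family: a function with the same finite mean under $\mathcal N(a,I)$ for all $\|a\|<\tau$ is almost everywhere constant.

Let $\Gamma$ be the countable group generated by the maps $\Psi_j^{-1}\Psi_i$. It preserves null sets. So a statement that holds for almost every $n$ holds on the whole $\Gamma$-orbit of almost every $n$.

### C.1 REx is minimax (part a)

**A minimax predictor exists.** By (2), every predictor has worst-case risk at least $\mathcal R^*$.

The predictors form a closed, bounded, convex subset of $L^2(P^X;\mathbb R^k)$, which is therefore weakly compact. Each $\mathcal R_Q$ is convex, and is lower semicontinuous by Fatou's lemma. Hence the sets

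$$\{q:\mathcal R_Q(q)\le\mathcal R^*+\epsilon\},\qquad Q\in\mathcal F,\ \epsilon>0,$$

are weakly closed. Since $\mathcal F$ is convex, Theorem 1 with $\lambda_{\min}=0$ shows that any finitely many of them intersect. By compactness, some $q$ lies in all of them. It satisfies $r_q\le\mathcal R^*$ almost everywhere.

**Its risk can be made constant.** For a measurable function $s(n)\ge0$, define $q^s$ by

$$q^s(1|x)=q(1|x)\,e^{-s(\Psi_1^{-1}(x))},\qquad q^s(2|x)=q(2|x)+q(1|x)-q^s(1|x),$$

leaving the other labels unchanged. Then

$$r_{q^s}(n)=r_q(n)+p_n(1)s(n)-b_s(n),\qquad b_s(n)=p_n(2)\log\frac{q^s(2|\Psi_2(n))}{q(2|\Psi_2(n))}.$$

The map $s\mapsto b_s$ is monotone and continuous under pointwise limits. Since $q^s(2|x)\le1$, we have $0\le b_s\le r_q$. Define

$$s_0=0,\qquad s_{t+1}(n)=\frac{\mathcal R^*-r_q(n)+b_{s_t}(n)}{p_n(1)}.$$

Then $s_1\ge s_0$, so the sequence is nondecreasing by induction. It is bounded by $\mathcal R^*/\delta$. Its limit $s$ is a fixed point, which means that $r_{q^s}=\mathcal R^*$ almost everywhere.

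**Every REx solution is minimax.** If a predictor has equal finite training risks, then its risk given the noise is constant, by completeness. That constant is its worst-case risk, so it is at least $\mathcal R^*$. The predictor $q^s$ attains $\mathcal R^*$. $\blacksquare$

### C.2 Finite sets of shifts (part b)

By (4), valid extrapolations of training domains lie in $\mathcal F$. By Theorem 1, the optimal values are therefore nondecreasing and at most $\mathcal R^*$.

Fix a density $\pi$. The functions $e^{a\cdot n}$ with rational $\|a\|<\tau/2$ span a dense subspace of $L^2(\varphi)$. Indeed, if $g$ is orthogonal to all of them, then the Laplace transform of $g\varphi$ is entire and vanishes on a real ball, so $g=0$.

Choose $g_t$ in this span with $g_t\to\sqrt{\pi/\varphi}$ in $L^2(\varphi)$. The densities $g_t^2\varphi/\int g_t^2\varphi$ converge to $\pi$ in $L^1$. Each is a finite linear combination of training densities with rational shifts. Integrating shows that its coefficients sum to one, so it is a valid extrapolation.

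Finally, $H$ is continuous under $L^1$ convergence. It is the integral of a continuous function of the vector $Q(x,\cdot)$ that lies between $0$ and $(\log k)\sum_yQ(x,y)$. So the limit of the optimal values is at least $H(Q)$ for every $Q\in\mathcal F$. $\blacksquare$

### C.3 Invariant prediction is causal (part c)

The parents of $Y$ give the invariant predictor $f_Y$. Let $q$ be any invariant predictor. By (4), $P(y|X)>0$ almost surely for each $y$. Since $q(y|X)$ is a conditional expectation of $P(y|X)$, it is also positive almost surely.

For each label $y$, each rational box $B\subset\mathbb R^k$, and each training domain,

$$\mathbb E\big[(1\{Y=y\}-q(y|X))\,1\{q(\cdot|X)\in B\}\big]=0.$$

By completeness, these countably many identities hold conditionally on $N=n$ for almost every $n$.

Fix such an $n$. Let $v=q(\cdot|\Psi_1(n))$ and $I=\{y:q(\cdot|\Psi_y(n))=v\}$. A box that separates $v$ from the other values of $q(\cdot|\Psi_y(n))$ gives

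$$p_n(y)\,1\{y\in I\}=v_y\,p_n(I)\quad\text{for every }y.$$

All $v_y$ are positive, so $I=\mathcal Y$ and $v=p_n$. Thus $q=f_Y$. $\blacksquare$

### C.4 Two classes (part d)

Let $q$ satisfy REx, so that $r_q=\mathcal R^*\le H_0$. Put $\bar q=(q+f_Y)/2$ and $g=H_0-r_{\bar q}$. By strict convexity of $-\log$, we have $g\ge0$, and $g=0$ almost everywhere only if $q=f_Y$.

Let $\gamma=\Psi_1^{-1}\Psi_2$, and write $\gamma_*$ for the pushforward of a density. For $\theta>0$, let $Q$ have noise density

$$\pi=\frac1Z\sum_{j\in\mathbb Z}e^{-\theta|j|}\,\gamma^j_*\varphi,\qquad Z=\coth(\theta/2).$$

Then $e^{-\theta}\pi\le\gamma_*\pi\le e^\theta\pi$. So the densities of $\Psi_1(N)$ and $\Psi_2(N)$ agree within a factor $e^\theta$. By (4), $Q(y|x)/f_Y(y|x)\in[e^{-\theta},e^\theta]$. Bounding KL by the $\chi^2$ divergence gives $D_Q(f_Y)\le(e^\theta-1)^2$. Since $\varphi\le Z\pi$,

$$\int g\varphi\le Z\big(H_0-\mathcal R_Q(\bar q)\big)\le Z\,D_Q(f_Y)\le\coth(\theta/2)\,(e^\theta-1)^2.$$

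The right side tends to zero as $\theta\to0$. Hence $g=0$ and $q=f_Y$. $\blacksquare$

## D Gaussian models: proof of Theorem 4

We use the following facts about second countable locally compact groups. For the first two, see Bekka et al. (2008, Appendices F and G).

1. Amenability passes to extensions, and to the target of a continuous homomorphism with dense image. An amenable group has probability densities that are asymptotically invariant in $L^1$ under left translation (Reiter's property).
2. The left regular representation of a group, restricted to a closed subgroup, is weakly contained in the regular representation of that subgroup.
3. Suppose the support of a symmetric probability measure generates a dense subgroup. If convolution by the measure has norm $1$ on $L^2$, then the group is amenable (Derriennic & Guivarc'h, 1973; Berg & Christensen, 1974).

Let $\psi_y(n)=\mu_y+A_yn$ and $\gamma_y=\psi_1^{-1}\psi_y$. Consider the condition

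$$\text{there are densities }\rho_t\text{ on }\mathbb R^c\text{ with }\|(\gamma_y)_*\rho_t-\rho_t\|_1\to0\text{ for every }y.\tag{5}$$

**$\mathcal R^*=H_0$ is equivalent to (5).** For $Q\in\mathcal F$, let $\bar\pi=\sum_yf_Y(y|\cdot)\pi^y$ be the density of $X$. By (4),

$$\Delta_Q:=\mathbb E_Q\|Q(\cdot|X)-f_Y(\cdot|X)\|_1=\sum_y\int f_Y(y|x)\,|\pi^y(x)-\bar\pi(x)|\,dx.$$

Pinsker's inequality and the $\chi^2$ bound give $\Delta_Q^2/2\le D_Q(f_Y)\le\Delta_Q/\delta$. Moreover,

$$\delta\max_y\|\pi^y-\pi^1\|_1\le\Delta_Q\le2\sum_y\|\pi^y-\pi^1\|_1.$$

Thus $\mathcal R^*=H_0$ exactly when $\max_y\|\pi^y-\pi^1\|_1$ can be made arbitrarily small. Taking the marginal of $N_W$ then gives (5). For the converse, multiply $\rho_t$ by any fixed density for $N_S$.

**Condition (5) implies amenability.** Let $G$ be the affine group of $\mathbb R^c$. The map

$$g\mapsto(g(0),g(e_1),\dots,g(e_c))$$

is a diffeomorphism onto the affinely independent $(c+1)$-tuples, which form an open set of full measure. It turns left multiplication into the diagonal action.

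So $\rho_t^{\otimes(c+1)}$ defines absolutely continuous probability measures on $G$. They are asymptotically invariant under each $\gamma_y$, since taking the product multiplies the $L^1$ error by at most $c+1$. The square roots of their densities with respect to left Haar measure are asymptotically invariant unit vectors in $L^2(G)$.

The operator averaging over the $\gamma_y^{\pm1}$ therefore has norm $1$ on $L^2(G)$. Let $G_0$ be the closed subgroup generated by the $\gamma_y$. By facts 2 and 3, $G_0$ is amenable. Taking linear parts maps $G_0$ continuously onto a dense subgroup of $G_A$, so $G_A$ is amenable.

**Amenability implies (5).** If $G_A$ is amenable, so is $G_A\ltimes\mathbb R^c$, which contains every $\gamma_y$. Draw $g_t$ from Reiter densities on this group, and let $\xi$ be an independent standard Gaussian vector. The densities of $g_t(\xi)$ satisfy (5).

**Almost every $G_A$ is not amenable.** Let $k\ge3$ and $c\ge2$. If $G_A$ is amenable, then $B=A_1^{-1}A_2$ and $B'=A_1^{-1}A_3$ preserve a common probability measure on the projective space $\mathbb P^{c-1}$. The set of such pairs $(B,B')$ is closed. It suffices to show that it is null.

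Almost every matrix has the following properties: its eigenvalues are simple, their moduli are distinct apart from conjugate pairs, and its nonreal eigenvalues have arguments outside $\pi\mathbb Q$. Such a matrix splits $\mathbb R^c$ into invariant lines and planes with distinct growth rates.

A direction with nonzero components in two of these subspaces is not recurrent, because the ratio of the components' norms tends to $0$ or $\infty$. By Poincaré recurrence, an invariant measure is carried by the projectivized lines and planes. On each plane the projective action is conjugate to an irrational rotation, which has a unique invariant probability measure. So every invariant probability measure is a mixture of finitely many *basic* ones: a point mass for each eigenline, and an atomless measure for each plane.

Distinct projective lines meet in at most one point. Hence two such matrices with a common invariant measure share a basic measure.

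Fix two such matrices $B,B'$, with basic measures $\chi,\chi'$ respectively. The set $\{g\in GL_c(\mathbb R):g_*\chi'=\chi\}$ is empty or a coset of the stabilizer of $\chi'$. This stabilizer is a closed subgroup. It does not contain the identity component, because rotation invariance would force $\chi'$ to be uniform, and $\operatorname{diag}(2,1,\dots,1)$ moves the uniform measure. It therefore has Haar measure zero.

So for almost every $g$, the matrices $B$ and $gB'g^{-1}$ have no common invariant measure. Conjugation by a fixed $g$ preserves Lebesgue null sets, and Fubini's theorem finishes the proof. $\blacksquare$

## E The size of the gap

### E.1 Disguising one class

Fix a positive probability vector $p$ on $k\ge3$ classes. An adversary chooses a pair $(i,j)$ with $i\ne j$. Then $Y\sim p$ is drawn. The learner sees $\tilde Y=i$ if $Y=j$, and $\tilde Y=Y$ otherwise. If the learner predicts the distribution $g_l$ on seeing $l$, its expected loss is

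$$-\sum_yp_y\log g_y(y)+p_j\log\frac{g_j(j)}{g_i(j)}.\tag{6}$$

For a mixed strategy $\sigma$ of the adversary, let $M_{ij}=\Pr(\tilde Y=i,Y=j)$. Thus

$$M_{ij}=p_j\sigma_{ij}\quad(i\ne j),\qquad M_{jj}=p_j\Big(1-\sum_{i\ne j}\sigma_{ij}\Big).$$

**Lemma 1.** *The game has value $V(p)$. There is a mixed strategy $\sigma$ of full support under which $H(Y|\tilde Y)=V(p)$.*

*Proof.* For $\theta>0$, define

$$g_i(j)=\frac{\alpha}{e^{\theta/p_j}-1}+\alpha\,1\{i=j\},\qquad\frac1\alpha=1+\sum_j\frac1{e^{\theta/p_j}-1}.\tag{7}$$

Each $g_i$ is a probability vector, and (6) equals $v_p(\theta)$ for every pair. So the value is at most $V(p)$.

The expected loss is convex and lower semicontinuous in $g$, which ranges over a compact convex set. The minimax theorem for a finite parameter set (Ferguson, 1967, Section 2.9) gives a saddle point $(g,\sigma)$. Its losses are finite, so all $g_i(j)$ are positive. Since $g$ is a best response, $M_{ij}=w_ig_i(j)$, where $w_i=\Pr(\tilde Y=i)$.

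Some $w_i$ is positive. For that $i$, we get $\sigma_{ij}>0$ for all $k-1\ge2$ values of $j$. Thus no class is disguised with probability one. It follows that every $w_i$ is positive, and hence that $\sigma$ has full support.

All the losses (6) are therefore equal, so $p_j\log(g_j(j)/g_i(j))$ is a constant $\theta$. In particular, $g_i(j)=u_j$ does not depend on $i\ne j$. Normalization gives $g_j(j)=u_j+\alpha$, where $\alpha=1-\sum_ju_j$.

Suppose $\theta\le0$. Then $\alpha\le0$, and $p_j=\sum_iM_{ij}=u_j+\alpha w_j\le u_j$. This gives the contradiction

$$1=\sum_{i\ne j}\sigma_{ij}=\sum_j(1-w_j)\frac{u_j}{p_j}\ge k-1.$$

So $\theta>0$, and $g$ has the form (7). The value is thus $v_p(\theta)\ge V(p)$. It equals $H(Y|\tilde Y)$ because $g$ is the posterior under $\sigma$. $\blacksquare$

For uniform $p$, the uniform $\sigma$ has posterior $g_i(i)=1-1/k$ and $g_i(j)=1/(k(k-1))$ for $j\ne i$. This posterior has the same loss against every pair, so it forms a saddle point with $\sigma$. Its entropy is $\log k-(1-2/k)\log(k-1)$.

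### E.2 Proof of Theorem 5

**Noise interventions can simulate the game.** Let $q$ be minimax. For almost every $n_0$, we have $r_q\le\mathcal R^*$ on the whole orbit $\Gamma n_0$. The vector $p=p_{n_0}$ is constant on this orbit, since $n'=\Psi_j^{-1}\Psi_i(n)$ implies

$$p_{n'}=f_Y(\cdot|\Psi_j(n'))=f_Y(\cdot|\Psi_i(n))=p_n.$$

Take $\sigma$ and $M$ from Lemma 1. We define finitely supported distributions $\Lambda_t$ of triples $(n,i,j)$, with $n\in\Gamma n_0$ and $(i,j)\sim\sigma$.

- Under $\Lambda_0$, set $n=n_0$.
- Let $K_t^y$ be the distribution of $\Psi_y(n)$ under $\Lambda_t$, conditioned on $j\ne y$.
- Under $\Lambda_{t+1}$, draw $(i,j)\sim\sigma$, then draw $x\sim K_t^i$, and set $n=\Psi_j^{-1}(x)$.

Put $L_t(i,j)=\mathbb E_{x\sim K_t^i}[-\log q(j|x)]\ge0$. For $t\ge1$, separate the terms $y\ne j$ and $y=j$ in $r_q$ to get

$$\mathcal R^*\ge\mathbb E_{\Lambda_t}r_q(n)=\sum_yM_{yy}L_t(y,y)+\sum_{i\ne j}M_{ij}L_{t-1}(i,j).$$

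Sum over $t=1,\dots,T$ and drop the nonnegative boundary terms:

$$T\,\mathcal R^*\ge\sum_{t=1}^{T-1}\sum_{i,j}M_{ij}L_t(i,j)\ge(T-1)\,H(Y|\tilde Y).$$

The last step is Gibbs' inequality, applied to each row of $M$ at each $x$. Letting $T\to\infty$ gives $\mathcal R^*\ge V(p_{n_0})$.

**Some models allow nothing more.** In the plane, let $u_y$ be the unit vector at angle $\pi y/k$. Let $A_y$ multiply $u_y$ by a factor $K>\cot^2(\pi/2k)$ and fix $u_y^\perp$. We measure angles between lines through the origin.

Let $C_y$ be the compact set of lines at angle at least $\pi/2k$ from $u_y^\perp$. Every line belongs to all but at most one of the $C_y$. For a line in $C_y$, its image under $A_y$ makes an angle with $u_y$ whose tangent is at most

$$\cot(\pi/2k)/K<\tan(\pi/2k).$$

The image is therefore strictly closer to $u_y$ than to any other axis. By compactness, this persists for all matrices near $A_y$.

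Let $i(w)$ index the axis nearest to $w$. For each $n_W\ne0$, we have $i(A_yn_W)=y$ for all but at most one $y$. On input $(s,w)$, predict $g_{i(w)}$ from (7), using $p=f_Y(\cdot|s)$. Choose $\theta$ as the first positive rational, in a fixed enumeration, with $v_p(\theta)\le V(p)+\epsilon$. This choice is measurable in $s$.

The risk given the noise is $v_p(\theta)$ if one class is misread, and $v_p(\theta)-\theta$ if none is. Hence $\mathcal R^*\le\operatorname{ess\,sup}_nV(p_n)+\epsilon$ for every $\epsilon>0$. $\blacksquare$

### E.3 Proof of Theorem 6

The lower bound follows from Theorem 5. For uniform $p$ and $k\ge3$,

$$V(p)=\log\frac k{k-1}+\frac2k\log(k-1)\ge\frac{\log k}k.$$

For the upper bound, let $\hat y(x)$ minimize $\|A_i^{-1}x\|$ over $i$, with ties broken by index. If $\hat y(A_yn)\ne y$ for a unit vector $n$, then $\|A_i^{-1}A_yn\|\le1$ for some $i\ne y$. Write $y\to i$ *at $n$* for the weaker event

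$$\|A_i^{-1}A_yn\|\le1+\eta/2.$$

**One confusion is unlikely.** Fix a unit vector $n$ and classes $i\ne y$. Condition on all matrices except $A_y$. Then $\|A_i^{-1}A_yn\|^2$ has the distribution of $\|\Sigma^{-1}u\|^2\|\Sigma v\|^2$, where $u,v$ are independent uniform unit vectors.

The two factors are Lipschitz on the sphere, with constants $2$ and $2\kappa^2$. Their means are at least $\kappa^{-2}$ and $1$, and the product of their means is at least $(1+\eta)^2$. So $y\to i$ requires one factor to be at most $(1+\eta/2)/(1+\eta)$ times its mean.

An $L$-Lipschitz function on the sphere deviates from its mean by at least $t$ with probability at most $2e^{-c_0ct^2/L^2}$, for an absolute constant $c_0>0$ (Vershynin, 2018, Theorem 5.1.4). Hence $y\to i$ has conditional probability at most $4e^{-\zeta c}$, for some $\zeta=\zeta(\kappa,\eta)>0$.

**Many confusions are much less likely.** Suppose at least $2b$ classes have an outgoing arrow at $n$. Choose $2b$ of them, and one arrow from each. The directed cycles are vertex-disjoint and have length at least two. Deleting one arrow per cycle therefore leaves at least $b$ arrows and no cycle.

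Order $b$ of these arrows so that the arrow out of a class precedes all arrows into it. The tail of each arrow then appears in no earlier arrow. We can thus apply the conditional bound to the arrows in turn. There are at most $k^{2b}$ ordered lists, so the event has probability at most $(4k^2e^{-\zeta c})^b$.

**All noise values at once.** Let $\epsilon=\eta/(2\kappa)$. Take an $\epsilon$-net of the unit sphere with at most $(1+2/\epsilon)^c$ points. Since $\|A_i^{-1}A_y\|\le\kappa$, a class misclassified at a unit vector has an outgoing arrow at the nearest net point.

Choose $C$ large enough that $c\ge C\log k$ implies $4k^2\le e^{\zeta c/2}$, and set

$$b=\Big\lceil\tfrac2\zeta\big(1+\log(1+2/\epsilon)\big)\Big\rceil.$$

A union bound over the net shows that, with probability at least $1-e^{-c}$, fewer than $2b$ classes are misclassified at every unit vector. By homogeneity, the same holds at every $n\ne0$.

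Let $q$ give probability $1-1/k$ to $\hat y(x)$ and $1/(k(k-1))$ to each other label. For every $n\ne0$,

$$r_q(n)\le\log\frac k{k-1}+\frac{2b}k\log\big(k(k-1)\big)\le(4b+2)\,\frac{\log k}k.$$

By Theorem 3(a), $\mathcal R^*\le\operatorname{ess\,sup}r_q$. Enlarging $C$ to at least $4b+2$ gives the upper bound. By Theorem 3(c), the invariant predictor is uniform and has risk $\log k$. $\blacksquare$
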